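# Option Networks That Share Children: Tight Bounds for Finding a Hidden Goal

Claude

*Autonomous unpublished manuscript*

## Abstract

In a feedforward option network (FON), all parents in a layer call the same children. Thus $L$ layers of width $m$ hold $mL$ options, while the hierarchical option-critic (HOC) of the same shape holds at least $m^L$. We ask how much of the tree's power survives this sharing when the task is to reach an unobserved goal that is redrawn in every episode. For deterministic moves on connected graphs with $n$ vertices, and with $\lambda=\log_m n$, the optimal worst-case search time of the HOC is $\Theta(n(1+\lambda/L))$. That of the FON is $\Theta(n(1+\lambda/L+\log\lambda))$, for $10\le m\le n$ and $L\le\log_2 n$. Sharing therefore saves exponentially many options, at the price of one additive term, which is unavoidable. The upper bound uses bottom-up termination to test a stored number without erasing it. The lower bounds apply to general finite-state agents, and show that the optimal search time with $M$ memory states is $\Theta(n\log_M n)$ for $2\le M\le n$.

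## 1 Introduction

**Background and related works.** Options (Sutton, Precup, and Singh 1999) can be learned in one layer by the option-critic (OC) of Bacon, Harb, and Precup (2017), and in a tree by the HOC of Riemer, Liu, and Tesauro (2018). Shokrian Zini et al. (2020) describe both as coagent networks, and introduce the FON to examine the effect of sharing children. They compare these models on a Four Rooms task whose goal changes every episode. Their smallest networks do best, and they call for more work on network design and on suitable tasks.

An agent that sees only its position faces a search problem in this task, and its active options are its only memory within an episode. Steckelmacher et al. (2018) showed that ordinary options are less expressive than finite-state controllers. Jinnai et al. (2019) choose options to reduce a bound on cover time, and Liu and Jing (2026) study how extra options help option-critic training. None of these works quantifies the effect of sharing children.

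For memoryless walks designed for a given graph, the optimal worst-case hitting time is $\Theta(n^2)$ (Ikeda et al. 2003). An agent that is told its entry edge can tour the graph in $O(n)$ steps (Dobrev et al. 2005). Between these extremes lie lifted Markov chains, first studied for mixing (Chen, Lovász, and Pak 1999; Diaconis, Holmes, and Neal 2000). Closest to our question, John et al. (2026) place the best lifted Kemeny constant between an inverse conductance and the unlifted constant, and Meyer and Rieger (2021) optimize lattice searchers that remember their last few steps. We know of no earlier bound that is tight in the number of memory states.

**Contributions and novelties.** In Section 3 we make option networks execute randomized tours of a spanning tree. A FON cannot consult a high option without terminating everything below it, which seems to make its memory unusable. We overcome this with

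- a FON of constant width that compares a stored counter with a label of the current vertex, and keeps the counter when they differ.

Section 4 shows that limited agents must repeat work at every scale. This gives

- a lower bound $\Omega(n\log_M n)$ for agents with $M$ memory states, and a lower bound $\Omega(n\log\log_K n)$ for agents with about $K$ bits of memory and $K$ action policies.

The bounds match (Section 5). They give the rates in the abstract and, for a budget of $K$ options,

- the optimal search time $\Theta(n\log_K n)$ for trees, against $\Theta\big(n(1+\frac{\log n}{K}+\log\log_K n)\big)$ for FONs.

In particular, for $K\le\log n/\log\log n$, a tree needs $2^{\Omega(K)}$ options to match a FON with $K$ options. All our results concern the policies that a network can represent. We do not analyze training.

## 2 Preliminaries

**The task.** Let $G=(V,E)$ be a connected undirected graph with $2\le|V|\le n$. An action is a move to a neighbor. The start and the goal are independent and uniform on $V$. The agent may be designed with full knowledge of $G$, but it observes only its current vertex. Its *search time* is $\mathbb E\tau$, where $\tau$ is the number of steps until it first occupies the goal. Each step reveals at most one new vertex, so

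$$\mathbb E\tau\ge(|V|-1)/2.\tag{1}$$

**Option networks.** An option network is a finite directed acyclic graph of options with a root. Each option $o$ has

- a policy $\pi_o(\cdot|v)$ over its children, or over moves if $o$ is a lowest option,
- a termination probability $\beta_o(v)$, which is zero for the root.

These are arbitrary tables, with the values 0 and 1 allowed. The active options form a path from the root, called the *stack*. On arrival at a vertex, options terminate from the bottom up until one does not. That option acts, and calls continue downward until a move is made. An episode begins with a call to the root.

Following Shokrian Zini et al. (2020), the HOC $\langle1,m_1,\dots,m_L\rangle$ is the tree in which each option of layer $i-1$ has $m_i$ children of its own. The FON of that shape has $m_i$ options in layer $i$, shared by all of layer $i-1$. The OC with $m$ options is $\langle1,m\rangle$.

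**Finite-state agents.** Such an agent has $M$ memory states, and its initial memory may depend on the start. At vertex $v$ with memory $\mu$, it draws its next vertex and memory from a distribution depending only on $(v,\mu)$. Its *spread* is

$$W=\max_v\sum_{v'}\max_\mu \Pr(v'\mid v,\mu).$$

A network with $S$ possible stacks is a finite-state agent with $M=S+1$, the extra state serving for the start. If it has $m$ lowest options then $W\le m$, because every move distribution is a mixture of their policies.

**The Efron–Stein inequality** (Boucheron, Lugosi, and Massart 2013, Theorem 3.1). Let $Z$ and $Z_i$ be bounded functions of finitely many independent variables, where $Z_i$ does not depend on the $i$-th variable. Then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

All implied constants below are absolute.

## 3 Tours in Option Networks

Fix a spanning tree of $G$ with top vertex $\rho$. Let $s(v)$ be the size of the subtree of $v$, and list the children $c_1,\dots,c_{d(v)}$ of $v$ by nonincreasing size. Giving priority to the largest children is an idea from Sleator and Tarjan (1983) and Thorup and Zwick (2001).

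**Definition 1.** Choose integers $0\le q(v)\le d(v)$. The first $q(v)$ children of $v$ are *scheduled*, and the other $r(v)$ are *drawn*. A *visit* to $v$ first visits the scheduled children in order. It then enters a *drawing stage*, in which it picks uniformly among the drawn children and "exit", visiting each child picked, until it picks exit. Visiting a child includes the steps down and back. A *tour* is a visit to $\rho$.

The *tour walk* begins in the drawing stage of its start vertex, finishes the tour as if it had come there from $\rho$, and then repeats tours forever. We allow an independent delay of mean at most $\delta(c)$ before each visit to a scheduled child $c$.

By the ordering of children, each drawn child $c$ of $v$ satisfies

$$s(v)>(q(v)+1)\,s(c).\tag{2}$$

**Lemma 3.1.** Suppose every path from $\rho$ in the tree contains at most $h$ drawn vertices. Put $B=2n+\sum_c\delta(c)$. Then the tour walk has $\mathbb E\tau\le(h+2)B$ for every start and goal.

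*Proof.* During a visit to $v$, a given drawn child is visited $j$ times with probability $2^{-j-1}$, hence once on average. A tour therefore visits each vertex once on average, and has mean length at most $B$. The initial partial tour also has mean length at most $B$. Indeed, it climbs once from the start to $\rho$, and begins at most one visit to each vertex on average.

Suppose a visit to a child of $v$ includes a visit to the goal with probability $p>0$. For $v$, this probability is $p$ if the child is scheduled. If the child is drawn, it is

$$1-\sum_{j\ge0}2^{-j-1}(1-p)^j=\frac p{1+p}.$$

So $1/p$ grows by one per drawn vertex, and a tour succeeds with probability at least $1/(h+1)$. Tours are independent and identically distributed. By Wald's identity, the full tours up to the first success have mean total length at most $(h+1)B$. ∎

In the constructions below, table entries that are not specified are never used.

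### 3.1 Option-Critic

**Theorem 3.2.** For every $m\ge2$, the OC $\langle1,m\rangle$ can achieve $\mathbb E\tau=O(n(1+\log_m n))$ for every start and goal.

*Proof.* First let $m\ge4$ and $q(v)=\min(d(v),m-3)$. By (2), we can take $h\le\log_{m-2}n$.

We assign distinct options $\mathrm{in}(v)$ and $\mathrm{out}(v)$ to each vertex from the top down, arbitrarily at $\rho$. At $v$, write $q=q(v)$ and $o_0=\mathrm{in}(v)$. Choose distinct options $o_1,\dots,o_q,y$ other than $\mathrm{in}(v)$ and $\mathrm{out}(v)$. Set $(\mathrm{in}(c_i),\mathrm{out}(c_i))$ to $(o_{i-1},o_i)$ for $i\le q$, and to $(y,o_q)$ for $i>q$.

At $v$, the option $o_{i-1}$ moves to $c_i$ for $1\le i\le q$. The option $y$ moves to a uniform drawn child, and $\mathrm{out}(v)$ moves to the parent. Only $o_q$ terminates. The root picks $\mathrm{out}(v)$ with probability $1/(r(v)+1)$, and $y$ otherwise. At $\rho$ it picks $o_0$ in place of $\mathrm{out}(\rho)$. This executes the tour walk without delays.

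For $m\in\{2,3\}$ we use two options. Call $v$ a *head* if it is $\rho$ or is not a first child. Put $q(v)=0$ at heads and leaves, and $q(v)=1$ elsewhere. The option Down moves to $c_1$, and the option Other moves to a uniform tree neighbor other than $c_1$.

Both options terminate exactly where $q(v)=0$. There the root mixes them so that the move is uniform over tree neighbors, which is the drawing stage. Elsewhere the root picks Other. A vertex with $q(v)=1$ is entered from above by Down and from below by Other, so this is again the tour walk. A path from $\rho$ has at most $1+\log_2n$ heads, and each drawn vertex is a head or a child of one. Hence $h\le2+2\log_2n$.

In both cases Lemma 3.1 gives the claim. ∎

### 3.2 Feedforward Option Networks

A narrow FON has too few lowest options to point at each scheduled child. Ours stores the index of the next child, one digit per layer, and probes children at random until one recognizes that index.

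**Theorem 3.3.** Let $2\le w\le n$ and $b\ge2$. The FON $\langle1,6,4w+2,\dots,4w+2\rangle$, with $b$ layers of width $4w+2$, can achieve

$$\mathbb E\tau\le7n\Big(3+\frac{\log_wn}{b-1}+\log_{3/2}\log_wn\Big)$$

for every start and goal.

*Proof.* **The schedule.** Let $q(v)$ be the largest $q\le\min(d(v),w^{b-1})$ such that $q\le w$ or $q^2\le s(c_q)$. Then $q(v)\ge1$ unless $v$ is a leaf.

If $v$ has a drawn child $c$, then $q(v)\ge w$, and either $q(v)=w^{b-1}$ or $(q(v)+1)^2>s(c)$. By (2), we get $s(v)\ge w\,s(c)$, and also

$$s(v)\ge w^{b-1}s(c)\quad\text{or}\quad s(v)\ge s(c)^{3/2}.$$

Along a path, the first alternative occurs at most $\log_wn/(b-1)$ times. If the second occurs $j\ge1$ times, then $n\ge w^{(3/2)^{j-1}}$. We can therefore take

$$h\le1+\frac{\log_wn}{b-1}+\log_{3/2}\log_wn.\tag{3}$$

**Tags and keys.** Let $\sigma(v)$ be the parity of the depth of $v$. If $v$ is the $i$-th child of $v'$, put $\iota(v)=\min(i,q(v'))$. A *tag* is a pair $(\sigma,\epsilon)\in\{0,1\}^2$. At each vertex $v$, a tag has a *key*, and it may or may not *test*.

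- If $\sigma=\sigma(v)$, the key is $q(v)+1$. The tag tests when the key has parity $\epsilon$.
- If $\sigma\ne\sigma(v)$ and $v\ne\rho$, the key is whichever of $\iota(v)$ and $\iota(v)+1$ has parity $\epsilon$. The tag tests when the key is $\iota(v)$.

Keys are at most $w^{b-1}+1<w^b$. We write them with $b$ digits in base $w$, least significant last.

**The options.** The first layer holds six *controllers*, namely $[\sigma,\epsilon]$ for each tag, $[0,*]$ and $[1,*]$. The $j$-th layer below it holds the options $\mathrm{First}_j$ and $\mathrm{Draw}_j$, and the *digit options* $[\sigma,\epsilon,j,x]$ for $0\le x<w$. At a vertex $v$ they behave as follows.

1. The digit option $[\sigma,\epsilon,j,x]$ terminates exactly when its tag tests and $x$ is the $j$-th digit of the key. For $j<b$, it calls the digit option with the same tag and the next digit of the key.
2. The lowest digit option $[\sigma,\epsilon,b,x]$ moves to the parent if $\sigma\ne\sigma(v)$. Otherwise it moves to a uniform child $c_i$ with $2\le i\le q(v)$ and $i\equiv x\pmod w$.
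3. Each First option calls the next, and the last moves to $c_1$. They terminate exactly at leaves.
4. Each Draw option calls the next, and the last moves to a uniform drawn child. They always terminate.
5. A controller terminates exactly when $v$ is a leaf or $\sigma=\sigma(v)$. The controller $[\sigma(v),*]$ calls $\mathrm{Draw}_1$. For $v\ne\rho$, the *exit controller* $[1-\sigma(v),(\iota(v)+1)\bmod2]$ calls the digit option with its own tag and the first digit of the key. The other controllers call $\mathrm{First}_1$.
6. The root calls the exit controller with probability $1/(r(v)+1)$, and $[\sigma(v),*]$ otherwise. At $\rho$ it calls $[1-\sigma(\rho),*]$ in place of the exit controller.

**The test.** The *counter* $(\sigma,i)$ is the stack whose controller and digit options all have tag $(\sigma,i\bmod2)$ and whose digits spell $i$. Suppose it arrives at $v$. If its tag tests and $i$ equals the key, all digit options terminate and control reaches the controller.

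In every other case the counter is unchanged when the next move is made. If the tag does not test, nothing terminates. If it tests, only the digit options below the lowest mismatch terminate. They agree with the key, so rule 1 restores them.

**The walk.** By rules 1, 2, 5 and 6, an exit from a child $c$ of $v$ brings the counter $(\sigma(v),i)$ to $v$, where $i=\iota(c)+1\ge2$.

If $i\le q(v)$, the counter survives at $v$. It also survives at each wrongly probed child, which sends it back. At $c_i$ it passes the test and control reaches the controller. Control likewise reaches the controller on entering a drawn child, by rule 4. In both cases, if the child is not a leaf, the controller stays and starts the First options, which follow first children down to a leaf. At a leaf the controller terminates and the root is called.

If $i=q(v)+1$, the counter passes the test at $v$, the controller terminates, and the root is called.

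So the root is called exactly in drawing stages, where rule 6 makes the required uniform choice. The network thus executes the tour walk, with failed probes as delays.

**The delays.** No probe from $v$ fails when $q(v)\le w$. Otherwise, let $2\le i\le q(v)$. The mean number of failures before $c_i$ is found equals the number of wrong candidates in rule 2, which is at most $q(v)/2$. Each failure takes two steps, and $q(v)\le\sqrt{s(c_i)}$. We may therefore take $\delta(c)=0$ for first children and $\delta(c)=\sqrt{s(c)}$ for the others.

A child that is not first has less than half its parent's size. Such children with size in $[2^j,2^{j+1})$ thus have disjoint subtrees, and there are at most $n/2^j$ of them. Hence

$$\sum_c\delta(c)\le\sum_{j\ge0}\frac n{2^j}\,2^{(j+1)/2}<5n.$$

Now apply Lemma 3.1 with $B\le7n$ and (3). ∎

**Remark 1.** An option cannot tell whether it was just called or was called back, yet it must write a new number in one case and restore the old one in the other. The bit $\epsilon$ gives these two jobs to different options.

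## 4 Lower Bounds for Finite-State Agents

**Definition 2.** Given integers $d_1,\dots,d_H\ge8$, let $\ell_0=1$ and $\ell_k=d_1\cdots d_k$. The *corridor tree* has one *junction* of height $H$. Each junction of height $k\ge1$ is joined to $d_k$ junctions of height $k-1$ by separate paths, called corridors, of $\ell_{k-1}+1$ edges. From each of the $\ell_H$ junctions of height 0 hangs a path of $3H$ further vertices, called a tail.

Each level of corridors has at most $2\ell_H$ edges. So $3H\ell_H\le|V|\le6H\ell_H$, and at least half of the vertices lie in tails.

Fix $T\ge1$, and run an agent on this tree with no goal. At each attempted step, kill it with probability $1/T$ before it moves. The fatal attempt counts as a step, so the mean lifetime is $T$ steps.

A *sojourn* at a junction $v$ of height $k$ is a run that starts at $v$ and ends at the parent junction or on death. Define its *cost* and its *coverage* by

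$$t=1+\frac{\text{number of steps}}{\ell_k},\qquad u=\text{fraction of the height-0 junctions under }v\text{ that it reaches}.$$

For $k=0$ we have $u=1$. For $k\ge1$, the returns to $v$ cut the sojourn into $D$ *rounds*. If round $i$ reaches a child junction, the rest of that round is a sojourn there, with cost $t_i$ and coverage $u_i$. Otherwise put $t_i=u_i=0$. Round $i$ has at least $1+\ell_{k-1}t_i$ steps, so

$$t\ge1+\frac D{\ell_k}+\frac1{d_k}\sum_it_i.\tag{4}$$

The next lemma says that the rounds must overlap. It is proved in Appendix A. Let $\varphi(u)=u+u^2/12$.

**Lemma 4.1.** Let $k\ge1$, and suppose that either

- (a) $d_k\ge12M^2$, or
- (b) $d_k\ge4K^2H^4\ell_{k-1}$ for an integer $K\ge\max(W,\ln(M+1))$.

Then a sojourn at height $k$, from any memory state, satisfies

$$\mathbb E\Big[\frac1{d_k}\sum_i\varphi(u_i)\Big]\ge\mathbb E\Big[\varphi(u)+\frac{u^2}{12}\Big]-\frac1{H^2}\Big(\frac12+\frac{\mathbb ED}{\ell_k}\Big).\tag{5}$$

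**Lemma 4.2.** If $H\ge45$ and (5) holds at all heights $1,\dots,H$, then the agent has search time $\Omega(H|V|)$.

*Proof.* Let $a_k=(k+1)^2/81$. We claim that a sojourn at height $k$, from any memory state, has

$$\mathbb Et\ge a_k\,\mathbb E\varphi(u).\tag{6}$$

For $k=0$ this follows from $t\ge1$. For $k\ge1$, put $a=a_{k-1}\le H^2$. Induction and the strong Markov property give $\mathbb E\sum_it_i\ge a\,\mathbb E\sum_i\varphi(u_i)$. With (4) and (5), this yields

$$\mathbb Et\ge a\,\mathbb E\varphi(u)+\mathbb E\Big[\frac12+\frac{au^2}{12}\Big].$$

By the arithmetic–geometric mean inequality and $\varphi(u)\le13u/12$,

$$\frac12+\frac{au^2}{12}\ge u\sqrt{a/6}\ge\frac{\sqrt a}3\,\varphi(u).$$

Since $a+\sqrt a/3=(k^2+3k)/81\ge a_k$, the claim follows.

Take $T=H^2\ell_H/2000$. A sojourn at the top junction ends only on death, so (6) gives

$$\mathbb Eu\le\frac{81}{H^2}\Big(1+\frac T{\ell_H}\Big)<\frac18.$$

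The goal lies in a tail with probability at least $1/2$, and that tail is then uniform. With probability at most $1/8$, it is in the same branch of the top junction as the start. Otherwise the goal can be found only if its tail is reached during the sojourn that begins when the agent first occupies the top. The agent therefore dies without finding the goal with probability at least $\frac12(1-\frac18-\frac18)=\frac38$.

This probability also equals $\mathbb E[1-(1-1/T)^\tau]\le\mathbb E\tau/T$. Hence $\mathbb E\tau\ge3T/8=\Omega(H|V|)$. ∎

**Theorem 4.3.**

- (a) For all $n,M\ge2$, there is a tree with at most $n$ vertices on which every agent with at most $M$ memory states has search time $\Omega(n(1+\log_Mn))$.
- (b) For all integers $2\le K\le n$, there is a tree with at most $n$ vertices on which every agent with $W\le K$ and $\ln(M+1)\le K$ has search time $\Omega(n(1+\log\log_Kn))$.

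*Proof.* For (a), take $d_k=12M^2\le M^6$ and $H=\lfloor\frac19\log_Mn\rfloor$. For (b), take $H=\lfloor\log_8\log_Kn\rfloor$ and $d_k=\alpha\ell_{k-1}$, where $\alpha=4K^2H^4$. In either case, if $H<45$, the claim follows from (1) on any tree with $n$ vertices. So assume $H\ge45$.

In case (a), we have $6H\ell_H\le8^HM^{6H}\le M^{9H}\le n$. In case (b), we have $\ell_H=\alpha^{2^H-1}$ and $6H\le\alpha\le K^{4H}\le K^{4^H}$. Thus $6H\ell_H\le K^{8^H}\le n$.

Now increase $d_H$ as far as the condition $6H\ell_H\le n$ allows. This preserves the hypothesis of Lemma 4.1 and gives $n/4\le|V|\le n$. Lemma 4.2 finishes the proof. ∎

**Remark 2.** Part (a) is tight for every $M\ge2$, because the agents of Theorem 3.2 need no extra start state. They can begin in $o_q$ or in Other.

**Remark 3.** Both lower bounds remain valid if moves can slip to a random neighbor, as in Four Rooms. A slip only changes the move distribution of each lowest option.

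## 5 Examples and Applications

The *optimal search time* of an architecture is the maximum, over connected graphs with at most $n$ vertices, of the infimum of the search time over its tables.

**1) Hierarchical option-critic.** Up to constants, only the number of lowest options matters.

**Theorem 5.1.** Every HOC with $M\ge2$ lowest options has optimal search time $\Theta(n(1+\log_Mn))$. For $\langle1,m,\dots,m\rangle$ with $L$ layers below the root, this is $\Theta(n(1+\lambda/L))$, where $\lambda=\log_mn$.

*Proof.* The HOC can simulate $\langle1,M\rangle$. To do so, let every intermediate option always terminate, and factor the root's distribution along the tree. Theorem 3.2 then gives the upper bound. The HOC has $M$ stacks, so Theorem 4.3(a) gives the lower bound. ∎

**2) Feedforward option network.** Sharing the children adds a single term.

**Theorem 5.2.** Let $10\le m\le n$, $1\le L\le\log_2n$ and $\lambda=\log_mn$. The FON $\langle1,m,\dots,m\rangle$ with $L$ layers below the root has optimal search time

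$$\Theta\Big(n\Big(1+\frac\lambda L+\log\lambda\Big)\Big).$$

*Proof.* For $L\le2$, the upper bound follows by simulating $\langle1,m\rangle$. For $L\ge3$, apply Theorem 3.3 with $b=L-1$ and $w=\lfloor(m-2)/4\rfloor\ge m^{1/4}$.

There are $m^L$ stacks, so Theorem 4.3(a) gives $\Omega(n(1+\lambda/L))$. It remains to prove $\Omega(n\log\lambda)$, and by (1) we may assume that $\lambda$ is large. Then $mL\le n$. Also $W\le m$ and $\ln(m^L+2)\le mL$, so Theorem 4.3(b) applies with $K=mL$.

If $L\le m$, then $\log_Kn\ge\lambda/2$. If $L>m$, then $K\le\log_2^2n$, so $\log\log_Kn=\Omega(\log\log n)=\Omega(\log\lambda)$. ∎

**3) A fixed budget of options.** We now let the shape vary.

**Theorem 5.3.** Let $3\le K\le n$, and allow at most $K$ options including the root. The best tree has optimal search time $\Theta(n\log_Kn)$. The best FON has optimal search time

$$\Theta\Big(n\Big(1+\frac{\log n}K+\log\log_Kn\Big)\Big).$$

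No option network with $K$ options improves on this order, even if its shape is chosen after seeing $G$.

*Proof.* A tree has fewer than $K$ stacks, and $\langle1,K-1\rangle$ is a tree. Theorems 4.3(a) and 3.2 give the first claim.

In any option network, a stack is determined by the set of its non-root options. So we may take $M\le2^{K-1}+1$ and $W\le K$. The two parts of Theorem 4.3 give the lower bound.

For the upper bound, use $\langle1,2\rangle$ when $K<36$. Otherwise use Theorem 3.3, whose network has $7+b(4w+2)$ options.

- If $K\le\log_2^2n$, take $w=2$ and $b=\lfloor(K-7)/10\rfloor$. In this range $\log\log n=O(1+\log\log_Kn)$.
- If $K>\log_2^2n$, take $w=b=\lfloor\sqrt K/3\rfloor$. Then $\log_wn/(b-1)=O(1)$ and $\log_wn=O(\log_Kn)$. ∎

For example, search time $O(n\log\log n)$ takes $\Theta(\log n/\log\log n)$ options in a FON. In a tree it takes $2^{\Theta(\log n/\log\log n)}$ options.

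## 6 Practical Insights From the Bounds

**1) Depth helps through sharing.** For a given number of options, no tree improves on the worst-case order of the flat OC. In contrast, a FON of width ten has search time $O(n\log n/L)$ up to depth $L\approx\log n/\log\log n$. In that range it is as good, up to constants, as any agent with $L$ bits of memory.

**2) The lowest layer becomes the bottleneck.** The additive term in Theorem 5.2 comes from having few action policies. By Theorem 5.3, linear search time on all graphs requires $n^{\Omega(1)}$ options, with or without sharing.

**3) Grid mazes hide the difference.** If $G$ has maximum degree four, the construction of Theorem 3.2 with seven options is a deterministic tour of length $2(|V|-1)$. By (1), it is within a factor of four of every agent. So with reliable moves, the separation requires vertices of large degree.

## 7 Conclusion and Future Works

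We determined the optimal search time of option trees and of feedforward option networks up to constant factors, and found that sharing children saves exponentially many options. Our FON construction needs width ten, so the rate for deep networks of widths two to nine remains open. Our upper bounds also assume reliable moves, and we have not proved them under slips. Finally, it would be useful to know whether the coagent policy gradient can discover counters like those of Theorem 3.3.

## Appendix A: Overlap Between Rounds

We prove Lemma 4.1. Write $d=d_k$. For a set $S$ of height-0 junctions under $v$, let $|S|$ denote the fraction of all such junctions that it contains. Round $i$ reaches a set $S_i$ with $x_i:=|S_i|=u_i/d$, and $u=|\bigcup_iS_i|$. Define the *overlap* $Y=\sum_ix_i-u$. All expectations below are finite, since $\mathbb ED\le T$. Inequality (5) is equivalent to

$$\mathbb EY+\frac d{12}\,\mathbb E\sum_ix_i^2\ge\frac16\mathbb Eu^2-\frac1{H^2}\Big(\frac12+\frac{\mathbb ED}{\ell_k}\Big).\tag{7}$$

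The *type* of a round is the pair $(\mu,\nu)$, where $\mu$ is the memory at its start, and $\nu$ is the memory at the start of the next round or the symbol "end". By the Markov property, the rounds are independent given the sequence of types, and the law of each depends only on its type. The same holds for consecutive windows of a fixed number of rounds, the last possibly shorter. We write $\mathbb E'$ for expectation given the types.

**Case (a): few memory states.** Pair up rounds of equal type. At most $M^2+1\le2M^2$ rounds remain unpaired. Let $A_1$ be the union of the sets $S_i$ over the first members of the pairs, $A_2$ the union over the second members, and $A_3$ the union over the unpaired rounds.

Given the types, $A_1$ and $A_2$ are independent and identically distributed. Since $Y\ge|A_1\cap A_2|$, Jensen's inequality over the junctions gives

$$\mathbb E'Y\ge(\mathbb E'|A_1|)^2.$$

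Removing $S_i$ changes the size of a union by at most $x_i$. By Efron–Stein, the conditional variances of $|A_1|$ and $|A_2|$ are each at most the sum of $\mathbb E'x_i^2$ over their own rounds. By Cauchy–Schwarz, $|A_3|^2$ is at most $2M^2$ times the sum of $x_i^2$ over its rounds. From $u^2\le3(|A_1|^2+|A_2|^2+|A_3|^2)$ we obtain

$$\mathbb E'u^2\le6\,\mathbb E'Y+6M^2\sum_i\mathbb E'x_i^2.$$

As $M^2\le d/12$, taking expectations proves (7).

**Case (b): small spread.** Here the types may be too numerous to repeat. We cut the run into windows and bound the information passed between them, in the spirit of Borodin and Cook (1982). Use windows of $\Lambda=KH^2\ell_{k-1}$ rounds. Their number is $J\le1+D/\Lambda$.

Condition on the window types. For a height-0 junction $g$, let $P(g)$ be the probability that some window reaches it. Let $p(g)$ be the largest probability with which a single window reaches it, and let $\bar p$ be the average of $p(g)$ over $g$.

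Adding one window to a prefix raises its probability of reaching $g$ by at most $p(g)$. So some prefix reaches $g$ with probability between $(P(g)-p(g))/2$ and $(P(g)+p(g))/2$. The remaining windows independently reach $g$ with probability at least $(P(g)-p(g))/2$. Thus at least two windows reach $g$ with probability at least

$$\tfrac14(P(g)-p(g))^2\ge\tfrac14P(g)^2-\tfrac12p(g).$$

Averaging over $g$ and using Jensen's inequality gives $\mathbb E'Y\ge\frac14(\mathbb E'u)^2-\frac12\bar p$.

Removing one window lowers $u$ by at most $\Lambda/d$, and these decrements sum to at most 1. By Efron–Stein, the conditional variance of $u$ is at most $\Lambda/d$. Hence

$$\mathbb EY\ge\frac14\mathbb Eu^2-\frac\Lambda{4d}-\frac12\mathbb E\bar p.\tag{8}$$

It remains to bound $\mathbb E\bar p$. For a child junction $c$, let $\bar\pi(c)$ be the maximum, over memory states, of the probability of stepping from $v$ into its corridor. Then $\sum_c\bar\pi(c)\le W\le K$.

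Consider a window that starts in memory $\mu$, and a set $C$ of child junctions. Let $N_C$ count the rounds of the window that enter their corridors, and put $\bar\pi(C)=\sum_{c\in C}\bar\pi(c)$. Given the past, each round enters one of these corridors with probability at most $\bar\pi(C)$. Therefore

$$\mathbb E[e^{N_C}\mid\mu]\le\big(1+(e-1)\bar\pi(C)\big)^\Lambda\le e^{2\Lambda\bar\pi(C)}.$$

Let $\zeta_c$ be the probability that the window enters the corridor of $c$, given its type $(\mu,\nu)$. By Jensen's inequality,

$$\sum_{c\in C}\zeta_c\le\ln\mathbb E[e^{N_C}\mid\mu,\nu]\le2\Lambda\bar\pi(C)+\ln\frac1{\Pr(\nu\mid\mu)}.$$

Choosing $C=\{c:\zeta_c>2\Lambda\bar\pi(c)\}$ gives

$$\sum_c\big(\zeta_c-2\Lambda\bar\pi(c)\big)_+\le\ln\frac1{\Pr(\nu\mid\mu)}.$$

Given the history before the window, the mean of the right side is an entropy, and so is at most $\ln(M+1)\le K$. That history also determines whether the window exists. The sum of the right side over all windows therefore has mean at most $K\,\mathbb EJ$.

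For $g$ under $c$, the value $p(g)$ is at most $2\Lambda\bar\pi(c)$ plus the sum over windows of $(\zeta_c-2\Lambda\bar\pi(c))_+$. Averaging over the $d$ children gives

$$\mathbb E\bar p\le\frac{2\Lambda K+K\,\mathbb EJ}d\le\frac{2\Lambda K+K}d+\frac{\mathbb ED}{H^2\ell_k}.$$

Substituting into (8),

$$\mathbb EY\ge\frac14\mathbb Eu^2-\frac{2\Lambda K}d-\frac{\mathbb ED}{2H^2\ell_k}.$$

Hypothesis (b) says that $d\ge4K\Lambda H^2$. Hence $2\Lambda K/d\le1/(2H^2)$, which proves (7). ∎
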